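\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\err}{err}
\title{One Private Graph with Optimal Cut Error at Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the optimal error of edge-private cut release, and attain it with a single synthetic graph that serves every relative error at once. Our $(\eps,\delta)$-differentially private algorithm runs in expected polynomial time. With probability $1-e^{-n}$, its output preserves every cut of an $n$-vertex weighted graph, \emph{simultaneously for all} $\gamma\in[0,1]$, up to a factor $1\pm\gamma$ and an additive error
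\[
O\Bigl(\frac n\eps\min\{\sqrt n,\gamma^{-1}\}
\sqrt{\Lambda\min\{\Lambda,\log(3+\eps/\delta)\}}\Bigr),
\qquad \Lambda=\log(3+n\gamma^2).
\]
The case $\delta=0$ is included. We prove a matching lower bound for every $\gamma\le1/4$ and $\delta\le\eps/(100\Lambda)$, even against mechanisms that know $\gamma$. Liu and Meng had obtained $O(n\log n/(\eps\gamma))$ for one prescribed $\gamma$ and inverse-polynomial $\delta$. The main tools are a semidefinite oracle with a hidden random dual solution and a random contraction of the graph. Together they make both the privacy cost and the error geometrically summable over scales.
\end{abstract}

\section{Introduction}
A synthetic graph lets analysts study a sensitive network without access to it. If the graph is released under differential privacy~\cite{DMNS06} and has roughly the right cut values, any number of partitioning problems can later be solved on it. These problems concern cuts of very different sizes, and the curator does not know in advance which ones will matter.

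The input is a graph $G=(V,w_G)$ on $V=[n]$ with arbitrary nonnegative weights. Inputs at $\ell_1$ distance at most one are adjacent. Writing $w_G(S)$ for the weight of the cut $(S,V\setminus S)$, we want a private nonnegative graph $H$ with
\begin{equation}\label{eq:goal}
|w_G(S)-w_H(S)|\le\gamma w_G(S)+B\qquad\text{for all }S\subseteq V.
\end{equation}

Table~\ref{tab:prior} lists earlier results. The case $\gamma=0$ was studied in~\cite{GRU12,EKKL20,LUZ24}, and its worst-case error is about $n^{3/2}$. For constant $\gamma$, Blocki, Blum, Datta, and Sheffet~\cite{BBDS12} achieved nearly linear error in exponential time. In polynomial time, the error was reduced to $n^{5/4+o(1)}$ by Aamand et al.~\cite{ACD25}, to $n^{13/12+o(1)}$ on unweighted graphs by Fan et al.~\cite{FLP26}, and to $O(n\log^7n)$ by Eli\'a\v s et al.~\cite{EKK26}.

The closest work is that of Liu and Meng~\cite{LM26}. Given $\gamma$, their mechanism achieves $B=O(n\log n/(\eps\gamma))$, provided that $\gamma,\eps,\delta$ and the failure probability $\beta$ are at least inverse polynomial in $n$. They show that this is optimal when $\gamma\ge n^{-1/2+\Omega(1)}$ and $\delta\le\eps/n^2$. Two questions remain. The first is the optimal error outside this range. The second arises because a fixed $\gamma$ suits only cuts of weight about $n\log n/(\eps\gamma^2)$: on much lighter or heavier cuts, another choice is polynomially better. Dividing the privacy budget among $\log n$ choices of $\gamma$ gives up optimality. Can one release be optimal for all of them? We answer both questions.

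\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Privacy & Time & Relative error & Additive error\\
\midrule
\cite{BBDS12} & pure & exponential & constant & $n\,\mathrm{polylog}\,n$\\
\cite{ACD25} & approximate & polynomial & constant & $n^{5/4+o(1)}$\\
\cite{FLP26} & approximate & polynomial & constant & $n^{13/12+o(1)}$\\
\cite{EKK26} & approximate & polynomial & one given $\gamma$ & $O(n\log^7n/\gamma)$\\
\cite{LM26} & approximate & polynomial & one given $\gamma$ & $O(n\log n/\gamma)$\\
Theorem~\ref{thm:main} & any $\delta\ge0$ & polynomial$^*$ & all $\gamma$ at once & $O(B_\star(\gamma))$\\
\midrule
Theorem~\ref{thm:lower} & $\delta\le\eps/(100\Lambda)$ & --- & one given $\gamma$ & $\Omega(B_\star(\gamma))$\\
\bottomrule
\end{tabular}
\caption{Private cut release. Earlier bounds are shown for constant $\eps$, with the other parameters at least inverse polynomial. The rate $B_\star$ is defined in~\eqref{eq:rate}. $^*$In expectation when $\delta=0$.}
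\label{tab:prior}
\end{table}

\subsection{Our results}
Put $\Lambda(\gamma)=\log(3+n\gamma^2)$ and $\ell_\delta=\log(3+\eps/\delta)$, which is infinite when $\delta=0$. Define
\begin{equation}\label{eq:rate}
\Psi(t)=\sqrt{t\min\{t,\ell_\delta\}},\qquad
B_\star(\gamma)=\frac n\eps\min\{\sqrt n,\gamma^{-1}\}\,\Psi(\Lambda(\gamma)).
\end{equation}

\begin{theorem}[Cut release at every scale]\label{thm:main}
Let $n\ge2$, $0<\eps\le1$, $0\le\delta<1$, and $0<\beta\le1/4$. There is an $(\eps,\delta)$-differentially private algorithm that maps every nonnegative weighted graph $G$ on $[n]$ to a nonnegative weighted graph $H$ with the following property. With probability at least $1-\beta$, for all $S\subseteq V$ and all $\gamma\in[0,1]$,
\begin{equation}\label{eq:main}
|w_G(S)-w_H(S)|\le\gamma w_G(S)
+O\Bigl(B_\star(\gamma)+\frac{\min\{\log(1/\beta),\ell_\delta\}}\eps\Bigr).
\end{equation}
The implied constant is absolute. For rational weights and parameters, the expected running time is polynomial in $n$ and their encoding length.
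\end{theorem}

The rate $B_\star(\gamma)$ is always $O(n\log n/(\eps\gamma))$. It is asymptotically smaller when $\gamma\le n^{-1/2+o(1)}$ or $\delta/\eps\ge n^{-o(1)}$. Since $\gamma$ may be chosen separately for each cut, we obtain
\[
|w_G(S)-w_H(S)|=O\Bigl(\sqrt{\frac{w_G(S)\,n\log n}{\eps}}+\frac{n\log n}\eps\Bigr)
\qquad\text{for all }S,
\]
even with $\delta=0$ and $\beta=e^{-n}$. For $\delta>0$ the time bound can be made worst case. For $\delta=0$ this is impossible, because all inputs must have the same possible outputs and the weights are unbounded.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n$ be sufficiently large, $0\le\gamma\le1/4$, $0<\eps\le1$, $0\le\delta\le\eps/(100\Lambda(\gamma))$, and $0<\beta\le1/4$. If an $(\eps,\delta)$-differentially private mechanism satisfies~\eqref{eq:goal} with probability at least $1-\beta$ on every input, then
\[
B=\Omega\bigl(B_\star(\gamma)+\eps^{-1}\min\{\log(1/\beta),\ell_\delta\}\bigr).
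\]
\end{theorem}

In this range the optimal error is therefore known, up to an absolute constant, as a function of all five parameters. The lower bound of~\cite{LM26} has $\min\{\Lambda,\ell_\delta\}$ in place of $\Psi(\Lambda)$, so it is not tight when $\ell_\delta\ll\Lambda$. We do not determine the optimum for $\delta>\eps/(100\Lambda)$, and some such restriction is needed. Indeed, replacing each $w_e$ by $\mathrm{Poisson}(\delta w_e)/\delta$ is $(0,\delta)$-private and gives $B=O(n/(\gamma\delta))$ by Bernstein's inequality.

\subsection{Technical overview}
We split the edges into layers by degree. Each layer is estimated several times, at different relative errors, by private multiplicative weights~\cite{HR10}. A convex program then finds one graph that agrees with the resulting estimates. The difficulty is to pay only a constant factor for the many runs.

\paragraph{An oracle with a hidden dual solution.}
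A step of multiplicative weights needs a random vector $z$, with coordinates of constant size, for which a private form $z^\top Az$ is large. The dual of the usual semidefinite relaxation asks for a small diagonal matrix $\diag(\nu)\succeq A$. We draw $\nu$ from a log-concave density, keep it secret, and release $z=(\diag(\nu)-A)^{-1}\xi$ for a noise vector $\xi$. A change of one edge can be absorbed by raising a few coordinates of $\nu$. As a result, the downward curvature of the log-likelihood in that edge is bounded by a function of a few \emph{released} coordinates of $z$. We convert this bound into privacy using the input smoothing of Zou~\cite{Zou26}.

\paragraph{Random contraction.}
Consider a layer of degree $D$ whose weights are at most $W\approx\log n/\eps$. Let every vertex $u$ pick a random neighbor $\pi(u)$ in a public approximation of the graph. Correlated sampling makes the range of $\pi$ small, of size about $nW/D$. A cut vector $x$ is the sum of $x\circ\pi$, which has few degrees of freedom, and a remainder whose expected size is controlled by the weight of the cut. The oracle searches over these two parts separately, as in a two-grid method.

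At relative error $\eta$, put $Q=\eta^2D/W$. For $Q\ge1$ we obtain additive error $O(Q^{-1/4}nW/\eta)$ while spending only a $Q^{-1/30}$ fraction of the budget. Thus the costs of the runs in a layer form a geometric series. For any target $\gamma$, so do the errors of the layers, on both sides of $D=W/\gamma^2$. The public approximation comes from earlier rounds with geometrically smaller budgets, in the spirit of iterative row sampling~\cite{LMP13}.

\paragraph{The lower bound.}
We embed about $n/\gamma^2$ mean estimation problems of dimension about $\Lambda$ in a bipartite graph. Accurate cuts solve them on average, and a fingerprinting argument bounds the weight that each one needs. Combining fingerprinting with reconstruction goes back to Bun, Ullman, and Vadhan~\cite{BUV14}, and the use of group privacy to gain $\sqrt{\log(1/\delta)}$ to Steinke and Ullman~\cite{SU16}. Lyu and Talwar~\cite{LT25} proved the analogous rate for worst-case query families.

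\subsection{Comparison with Liu and Meng}
From~\cite{LM26} we keep the degree layers, the unnormalized entropy potential, and the use of one sample per step. Capping the weights also appears there and in~\cite{EKK26}. Their oracle samples a Gaussian from a log-determinant-regularized optimizer, following~\cite{EKKL20}, and each of their layers uses its whole budget for one value of $\gamma$. Our oracle and the contraction replace that analysis, and they provide the savings in $Q$ that make a single release possible.

For explicitly listed queries, the optimal pure-privacy rate was obtained by Fitzsimons~\cite{Fit26} and made efficient by Zou~\cite{Zou26}. Zou's curvature bound concerns the exponential mechanism over the list, which here would contain $2^n$ cuts. Chen, Sridharan, and Steurer~\cite{CSS26} treat structured semidefinite programs under pure privacy by a different method, based on sketching.

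\paragraph{Organization.}
After the preliminaries in Section~\ref{sec:prelim}, we describe the algorithm in Section~\ref{sec:alg}. Theorems~\ref{thm:main} and~\ref{thm:lower} are proved in Sections~\ref{sec:analysis} and~\ref{sec:lower}. Appendix~\ref{sec:impl} deals with bit complexity.

\section{Preliminaries}\label{sec:prelim}
Logarithms are natural, and $C,c>0$ are absolute constants that may vary. The function $\Psi$ is nondecreasing, and for $a,t\ge1$ it satisfies $1\le\min\{t,\ell_\delta\}\le\Psi(t)\le t$ and $\Psi(at)\le a\Psi(t)$.

\paragraph{Graphs and cuts.}
For a signed edge vector $x$, let $L_x$ be its Laplacian and $\deg_x(u)$ its degree at $u$. Let $\mathcal E=\{X\succeq0:X_{uu}\le1\text{ for all }u\}$. For $X\in\mathcal E$ with Gram vectors $(p_u)$, write
\[
x[X]=\tr(L_xX)=\sum_{uv}x_{uv}\|p_u-p_v\|^2,\qquad
\|x\|_{\mathcal E}=\max_{X\in\mathcal E}|x[X]|\le4\|x\|_1.
\]
If $s$ is the sign vector of $S$, then $x[ss^\top]=4x(S)$.

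\begin{lemma}\label{lem:random}
If the $Z_e$ are independent and centered, with variance at most $\sigma^2$, then $\E\|Z\|_{\mathcal E}\le Cn^{3/2}\sigma$.
\end{lemma}
\begin{proof}
The diagonal of $L_Z$ contributes at most $\sum_u\E|\deg_Z(u)|\le n^{3/2}\sigma$. Let $Z^u$ be the rows of the upper triangular matrix with entries $Z_{uv}$. By Grothendieck's inequality, the rest is at most $C\max_{s\in\{\pm1\}^n}\sum_u|\ip{Z^u}s|$. Symmetrization and contraction bound the mean of this maximum by $n^{3/2}\sigma+2\E\|\sum_u\pm Z^u\|_1\le3n^{3/2}\sigma$.
\end{proof}

\paragraph{Differential privacy.}
A mechanism is $(\eps,\delta)$-differentially private if its output laws satisfy $P_{w'}(\mathcal F)\le e^\eps P_w(\mathcal F)+\delta$ for all adjacent $w,w'$ and all events $\mathcal F$. We use a Lipschitz form of this condition. Fix $\omega=e^{-\ell_\delta}\le\delta/\eps$. Call a mechanism, which may abort, \emph{$a$-stable} if
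\[
P_{w'}(\mathcal F)+\omega\le e^{a\|w-w'\|_1}\bigl(P_w(\mathcal F)+\omega\bigr)
\]
for all $w,w'$ and all events $\mathcal F$ that exclude aborting. If it never aborts, it is then $(a,(e^a-1)\omega)$-private. Adding independent Laplace noise $\Lap(1/a)$ to each coordinate is $a$-stable.

By integrating over level sets, the inequality extends from events to functions with values in $[0,1]$. Applying it once per stage shows that the exponents add under adaptive composition. In particular, $a$-stable mechanisms that read disjoint public sets of coordinates are jointly $a$-stable.

The next lemma is a version of private selection by repetition~\cite{LT19}.

\begin{lemma}[Repetition]\label{lem:repeat}
Let a mechanism on a convex domain be $O(a)$-stable, and let $v(w,h)$ be $O(1)$-Lipschitz in $w$. Suppose that on every input, with probability at least $1/2$, the mechanism returns an $h$ with $v(w,h)\le0$. Run it repeatedly, accept an output with probability $((1+\omega)e^{-av_+}-\omega)_+$, and return the first accepted output. This is $O(a)$-stable and takes at most two attempts in expectation. The output satisfies $v\le(\ell_\delta+1)/a$, and $\Pr[v>t]\le2e^{-at}$ for $t\ge0$.
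\end{lemma}
\begin{proof}
The acceptance test is $O(a)$-stable, so one attempt is $a'$-stable with $a'=O(a)$. Let $q\ge1/2$ be its acceptance probability, and $p$ the probability that it accepts an output in $\mathcal F$. The final probability of $\mathcal F$ is $p/q$. Along a segment of unit $\ell_1$ speed, almost everywhere,
\[
|(p/q)'|\le a'\frac{p+\omega}q+a'\frac pq\cdot\frac{q+\omega}q\le4a'(p/q+\omega).
\]
The acceptance probability of an output is at most $e^{-av}$, and it vanishes if $av\ge\ell_\delta+1$.
\end{proof}

Part (i) below adapts Zou's smoothing principle~\cite{Zou26} to a curvature bound that depends on the output and holds only at one scale.

\begin{lemma}[Curvature and privacy]\label{lem:smooth}
Let $a>0$ and $\ell\ge1$. Let a mechanism on $\R^m$ have positive output densities $f_y(w)$, locally Lipschitz in $w$. Suppose there are numbers $\Xi_e(y)\ge0$ such that the restriction $\phi$ of $\log f_y$ to any line in coordinate direction $e$ satisfies
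\[
\phi(t+s)\ge\phi(t)+s\phi'(t)-\Xi_e(y)
\qquad\text{for almost all $t$ and all }|s|\le\ell/a.
\]
\begin{enumerate}
\item[(i)] Add $\Lap(1/a)$ noise to each input coordinate independently with probability $e^{-\ell}$, run the mechanism, and abort if some $\Xi_e(y)>\ell$. This is $5a$-stable.
\item[(ii)] If $\ell=\ell_\delta$ and $\E e^{2\Xi_e}\le e^\ell$ for every input and every $e$, the mechanism itself is $5a$-stable.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p=e^{-\ell}$. On one line, let $f=e^\phi$ and let $\tilde f$ be its convolution with the density of $\Lap(1/a)$. Restrict the convolution to an interval of length $\ell/a$ on the side where $s\phi'\ge0$. Jensen's inequality gives
\[
\tilde f\ge\tfrac12f\exp\bigl(-\Xi_e+(|\phi'|-a)\ell/(2a)\bigr).
\]
Take logarithms and use $\log(2x)\le x$ with $x=p\tilde f/f$. This yields
\begin{equation}\label{eq:slope}
|f'|\le a\bigl[(3+2\Xi_e/\ell)f+2p\tilde f\bigr].
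\end{equation}
For (i), condition on the noise in the other coordinates. The density of a retained output is $(1-p)f+p\tilde f$. Since $|\tilde f'|\le a\tilde f$ and $\Xi_e\le\ell$, its logarithm is $5a$-Lipschitz. Averaging preserves this property. For (ii), integrate~\eqref{eq:slope} over $y\in\mathcal F$ and use $\Xi_e/\ell\le1+e^{2(\Xi_e-\ell)}$. We get $|\partial_eP_w(\mathcal F)|\le a(5P_w(\mathcal F)+4\omega)$.
\end{proof}

For example, adding Gaussian noise of variance $\ell_\delta/a^2$ is $5a$-stable, by (ii) with $\Xi_e=\ell_\delta/2$.

\paragraph{Relative entropy.}
Our potential is $\KL(b\Vert h)=\sum_e[b_e\log(b_e/h_e)-b_e+h_e]\ge0$.

\section{The algorithm}\label{sec:alg}
Let $w=w_G$ and $\eps_0=c_0\eps$. The constants $C_U,C_\Xi,c_T,c_\tau,C_D,C_\Gamma,c_*,C_B$ below are chosen in this order, upper-case ones large and lower-case ones small. None depends on $c_0$, which is chosen last.

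\subsection{Degree decomposition}
Set $U=C_U\Psi(\Lambda(1))/\eps_0$. Draw independent variables $\xi_e,\xi_u$ from $\Lap(1/\eps_0)$ if $\ell_\delta\ge\Lambda(1)$, and from $N(0,\ell_\delta/\eps_0^2)$ otherwise. Define
\[
Y_e=(w_e+\xi_e-U/2)_+,\qquad b_e=\min\{(w_e-Y_e)_+,U\},\qquad d_u=\deg_b(u)+\xi_u+U/2.
\]
We release $Y$ and $d$, which is $O(\eps_0)$-stable, and keep $b$ private. Let
\[
\mathcal K=\{h:0\le h_e\le U\text{ for all }e,\quad d_u-U\le\deg_h(u)\le d_u\text{ for all }u\}.
\]
We abort if $\mathcal K$ is empty. Otherwise all $d_u\le nU$. With probability at least $0.99$ all noises are at most $U/2$ in absolute value, and then
\begin{equation}\label{eq:good}
w=Y+b,\qquad b\in\mathcal K.
\end{equation}

The rest of the algorithm runs in rounds. A round has a budget $\eps_1\le\eps_0$ and a public \emph{guide} $g\in\mathcal K$. Put $D_0=C_D\Psi(\Lambda(1))/\eps_1$. For each $D\in\{D_0,2D_0,4D_0,\dots\}$ with $D\le nU$, define
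\begin{gather*}
V_D=\{u:d_u\ge D\},\qquad E_D=\{uv:D\le\min\{d_u,d_v\}<2D\},\\
k_D=\log\bigl(3+n/(\eps_1D)\bigr),\qquad W_D=\Psi(k_D)/\eps_1.
\end{gather*}
Since $k_D\le\Lambda(1)$, we have
\begin{equation}\label{eq:range}
C_D\le D/W_D\le\eps_1D\le Cn\log n.
\end{equation}
To form the layer $b^D$, restrict $b$ to $E_D$ and multiply the weight of $uv$ by $\min\{1,d_u/\deg(u),d_v/\deg(v)\}$, where the degrees are those of the restriction. Under~\eqref{eq:good} all these factors equal one. On every input,
\begin{equation}\label{eq:layer}
\deg_{b^D}(u)\le d_u\ \ (u\in V_D),\qquad\text{and hence}\qquad\|b^D\|_1\le2nD.
\end{equation}
The scaling is $3$-Lipschitz in $\ell_1$. Indeed, a weight $b_{uv}$ acts on its own coordinate and through the factors at $u$ and at $v$, and each of these three derivatives has $\ell_1$ norm at most one.

\subsection{Releasing a degree layer}\label{sec:layer}
Layer $D$ is estimated once for each $Q\in\{1,2,4,\dots\}$ with $Q\le D/W_D$. The parameters of this run are
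\begin{equation}\label{eq:params}
\begin{aligned}
\eta&=\sqrt{QW_D/D},& \lambda&=\eta D/(7Q^{1/3}),& \Gamma&=n\sqrt{W_DD}\,Q^{-3/4},\\
\eps_2&=\eps_1Q^{-1/30},& k&=k_D+2\log Q,& \ell&=\min\{k,\ell_\delta\},\\
\varsigma&=\ell/(\eps_2\lambda),& T&=\lfloor c_T\ell/\varsigma^2\rfloor,& \tau&=c_\tau\eta.
\end{aligned}
\end{equation}
Here $\eta\le1$ and $\Gamma$ are the relative and additive errors that the run aims for. We have
\begin{equation}\label{eq:temp}
\eps_2\lambda=\tfrac17Q^{2/15}\Psi(k_D)\sqrt{D/W_D},\qquad
\ell\le\Psi(k)\le(1+2\log Q)\Psi(k_D).
\end{equation}
Thus $\varsigma\le C/\sqrt{C_D}$, and $T$ is a positive integer of polynomial size.

\paragraph{The oracle.}
Let $A$ be any symmetric $N\times N$ matrix. For $\nu\in\R_{\ge0}^N$ put $\Theta=\diag(\nu)-A$, $R=\Theta^{-1}$, and
\[
\rho(\Theta)=\begin{cases}\prod_i(1-R_{ii})&\text{if $\Theta\succ0$ and all $R_{ii}<1$,}\\0&\text{otherwise.}\end{cases}
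\]
Where $\rho>0$ we have $\|R\|\le\tr R<N$, so $\rho$ is continuous. It is log-concave and nondecreasing in the semidefinite order, because each $R_{ii}$ is convex and nonincreasing in $\Theta$.

The oracle draws $\nu\ge0$ with density proportional to $e^{-\sum_i\nu_i}\rho(\Theta)$. It draws independent $\xi_1,\dots,\xi_N$ with density $\frac12\operatorname{sech}(\pi t/2)$, and returns only $z=R\xi$. The hyperbolic secant law is symmetric and has $\E\xi_i^2=1$, $\E\xi_i^4=5$, and $\E e^{t\xi_i}=1/\cos t\le e^{t^2}$ for $|t|\le1$. The first two derivatives of its log-density are bounded.

\paragraph{The contraction.}
For $u\in V_D$ let $P_{uv}=g_{uv}/d_u$ for $v\ne u$, and $P_{uu}=1-\deg_g(u)/d_u$. Since $g\in\mathcal K$, each row is a probability vector with entries at most $U/D$. We sample from all rows by exponential clocks~\cite{BNS13}. That is, we draw independent standard exponentials $(\chi_v)_{v\in V}$ and let $\pi(u)$ minimize $\chi_v/P_{uv}$, so that $\Pr[\pi(u)=v]=P_{uv}$. In a run with $Q=1$ we instead take $\pi$ to be the identity and replace $g$ by $0$.

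The oracle acts on vectors $z=(r,r',y,y')$, with \emph{fine} coordinates $r,r'\in\R^{V_D}$ and \emph{coarse} coordinates $y,y'\in\R^{\pi(V_D)}$. Write $\tilde y=y\circ\pi$ and $x=r+\tilde y$, and likewise for the primed vectors. For edge vectors $f,h$ on $E_D$, define the symmetric matrix $A=A(f,h,\pi)$ by
\begin{equation}\label{eq:form}
\lambda z^\top Az=x^\top L_{f-h}x'
-\eta\sum_{u\in V_D}d_u(r_u^2+r_u'^2)
-\eta\bigl(\tilde y^\top L_{f+h}\tilde y+\tilde y'^\top L_{f+h}\tilde y'\bigr).
\end{equation}
It is affine in $f$. The matrix $\partial A/\partial f_{uv}$ has norm $O(1/\lambda)$. It involves only the set $J_{uv}$ of at most eight coordinates on which $x_u,x_v,x'_u,x'_v$ depend.

\paragraph{The search.}
Algorithm~\ref{alg} uses the linear form of the multiplicative update~\cite{CMS07}. There, \textsc{Trim} halves all edges at a vertex $u\in V_D$ of degree above $2d_u$, and repeats until no such vertex remains. The map $\operatorname{clip}$ truncates to $[-1/2,1/2]$, and $\psi(t)=\min\{t,t^2\}$.

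\begin{algorithm}[ht]
\caption{\textsc{EstimateLayer}$(b^D,Q)$}\label{alg}
\begin{algorithmic}[1]
\State $h_{0,e}\gets D/n+(b^D_e+\Lap(1/\eps_2)-k/\eps_2)_+$ for $e\in E_D$; apply \textsc{Trim}
\State $Z\gets0$; if $k\le\ell_\delta$, redraw each $Z_e$ from $\Lap(1/\eps_2)$ independently with probability $e^{-k}$
\For{$t=0,\dots,T-1$}
\State Draw a fresh $\pi_t$, and let $z_t$ be the oracle's answer on $A(b^D+Z,h_t,\pi_t)$
\State $q_{uv}\gets(x_u-x_v)(x'_u-x'_v)$ and $K_{t,uv}\gets1+\sum_{i\in J_{uv}}\lceil|z_{t,i}|\rceil$ for $uv\in E_D$
\State $h_{t+1,e}\gets h_{t,e}(1+\operatorname{clip}(\tau q_e))$; apply \textsc{Trim}
\EndFor
\State $\Xi_e\gets C_\Xi\sum_t\psi(\varsigma K_{t,e})$; abort if $k\le\ell_\delta$ and some $\Xi_e>\ell$
\State \Return $\bar h=T^{-1}\sum_{t<T}h_t$
\end{algorithmic}
\end{algorithm}

We measure an estimate by the nonnegative convex function
\[
\err(h)=\max_{X\in\mathcal E}\bigl\{|(b^D-h)[X]|-54\eta\,(b^D+h+g)[X]\bigr\}.
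\]
The estimate $h_{D,Q}$ is obtained by applying Lemma~\ref{lem:repeat} to Algorithm~\ref{alg}, with $a=\eps_2$ and $v=\err-C_\Gamma\Gamma$.

\subsection{Combining the scales}
Let $\mathcal G$ be the set of powers of two in $[n^{-1/2},1]$. For $\gamma\in\mathcal G$ put $D_*=\Psi(\Lambda(\gamma))/(\eps_1c_*^2\gamma^2)$. Take $Q(D)=1$ if $D\le D_*$. Otherwise let $Q(D)$ be the largest power of two not exceeding $(D/D_*)^{5/6}$. Set $h_\gamma=\sum_Dh_{D,Q(D)}$. A graph $f\in\mathcal K$ is \emph{consistent} with the round if
\begin{equation}\label{eq:consistent}
|(f-h_\gamma)[X]|\le\frac\gamma{40}(f+h_\gamma+g)[X]+\frac{C_Bn\Psi(\Lambda(\gamma))}{\eps_1\gamma}
\qquad\text{for all }\gamma\in\mathcal G,\ X\in\mathcal E.
\end{equation}

Let $I=\lceil\log_2n\rceil$, and choose any $g_I\in\mathcal K$ by a fixed public rule. For $i=I-1,\dots,0$, run a round with guide $g_{i+1}$ and budget $\eps_1=2^{-i}\eps_0$, and let $g_i$ be a consistent graph. In the last round we also release $\hat b$, obtained by adding $\Lap(1/\eps_0)$ noise to $b$, and require $\|g_0-\hat b\|_{\mathcal E}\le C_Bn^{3/2}/\eps_0$. We abort if one of these convex programs is infeasible, and otherwise return $w_H=Y+g_0$. Call this the \emph{base mechanism}. The full mechanism applies Lemma~\ref{lem:repeat} to it, with the score given in Section~\ref{sec:upper}.

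\section{Analysis}\label{sec:analysis}
We first study the oracle, then the accuracy and privacy of one run, and finally the sums over runs.

\subsection{The oracle}
Write $\sigma_i=\|Re_i\|_2$, so that $\E[z_i^2\mid\nu]=\sigma_i^2$. Note that $\sigma_i\ge R_{ii}\ge1/\Theta_{ii}$.

\begin{lemma}[Moments]\label{lem:moments}
For every symmetric $A$, all $i,j$, and all $t>0$:
\begin{enumerate}
\item[(a)] $\E z_i^2\le1$ and $\E e^{|z_i|/2}\le3$;
\item[(b)] $\E\nu_i\le1+5\E[\nu_i\sigma_i^2]$;
\item[(c)] $\E(z_i-z_j)^4\le120\,\E(z_i-z_j)^2$;
\item[(d)] $\E z_i^4\le80t^4+60\,\E[\sigma_i(\sigma_i-t)_+]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\partial_i=\partial/\partial\nu_i$. From $\partial_iR=-Re_ie_i^\top R$ we get $\partial_i\sigma_i=-R_{ii}\sigma_i$ and
\[
\Pi_i:=\partial_i\log\rho=\sum_j\frac{R_{ij}^2}{1-R_{jj}}\ge\sigma_i^2.
\]
For the nonnegative functions $u(\nu)$ used below, all of at most linear growth, integration by parts gives
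\begin{equation}\label{eq:parts}
\E[u\Pi_i]\le\E[u-\partial_iu].
\end{equation}
Since $\rho$ is continuous, the only boundary term is at $\nu_i=0$. Hence equality holds if $u$ vanishes there.

(a) The choice $u=1$ gives $\E\sigma_i^2\le1$. The choice $u=e^{\theta\sigma_i^2}$ shows that $M(\theta)=\E e^{\theta\sigma_i^2}$ satisfies $(1-2\theta)M'\le M$, so $M(1/4)\le\sqrt2$. As $|R_{ij}|\le1$, we have $\E[e^{\pm z_i/2}\mid\nu]\le e^{\sigma_i^2/4}$.

(b) The choice $u=\nu_i$ gives $\E\nu_i=1+\E[\nu_i\Pi_i]$. Now take $u=\nu_iR_{ij}^2$. Then $-\partial_ju\le2u$, so~\eqref{eq:parts} in direction $j$ gives $\E[u\Pi_j]\le3\E u$. Moreover,
\[
\frac1{1-R_{jj}}=1+R_{jj}+\frac{R_{jj}^2}{1-R_{jj}}\le2+\Pi_j.
\]
Thus $\E[u/(1-R_{jj})]\le5\E u$. Sum over $j$.

(c) Take $u=\|R(e_i-e_j)\|^2$. Then $|\partial_iu|\le2\sigma_iu\le(2+\sigma_i^2/2)u$, so $\E[u\sigma_i^2]\le6\E u$. The same holds for $j$. Since $u\le2\sigma_i^2+2\sigma_j^2$, we get $\E(z_i-z_j)^4\le5\E u^2\le120\E u$.

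(d) The choice $u=(\sigma_i-t)_+^2$ gives $\E[\sigma_i^2(\sigma_i-t)_+^2]\le3\E[\sigma_i(\sigma_i-t)_+]$. Combine this with $\E z_i^4\le5\E\sigma_i^4$ and $\sigma_i^4\le16t^4+4\sigma_i^2(\sigma_i-t)_+^2$.
\end{proof}

The next lemma holds for every matrix and every output, with no exceptional event.

\begin{lemma}[Curvature]\label{lem:curv}
Let $p_A$ be the density of the oracle's answer. Let $M$ be symmetric and supported on $J\times J$, where $|J|\le8$. Fix $z$ and $K\ge1+\sum_{i\in J}|z_i|$. Then $\log p_A(z)$ is locally Lipschitz in $A$, and $\phi(t)=\log p_{A+tM}(z)$ satisfies
\[
\phi(t+s)\ge\phi(t)+s\phi'(t)-C\psi(|s|\,\|M\|K)\qquad\text{for almost all $t$ and all $s$.}
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $\xi$, and put $F(\Theta)=\rho(\Theta)\det\Theta$. Then $p_A(z)=\mathcal I(A)/\mathcal Z(A)$, where
\[
\mathcal I(A)=\int_{\nu\ge0}e^{-\sum_i\nu_i}F(\Theta)\varphi(\Theta z)\,d\nu,\qquad
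\mathcal Z(A)=\int_{\nu\ge0}e^{-\sum_i\nu_i}\rho(\Theta)\,d\nu.
\]
Both integrals are positive and finite. Their integrands are jointly log-concave in $(A,\nu)$, so both are log-concave in $A$ by Pr\'ekopa's theorem on marginals~\cite{Pre73}. This gives the local Lipschitz property. The convex function $-\log\mathcal Z$ lies above its tangents. A concave function $\phi_0$ satisfies
\[
\phi_0(t+s)-\phi_0(t)-s\phi_0'(t)\ge\phi_0(t+s)+\phi_0(t-s)-2\phi_0(t).
\]
It therefore suffices to prove, for every $A$ and every $M$ as above, that
\begin{equation}\label{eq:second}
\log\mathcal I(A+M)+\log\mathcal I(A-M)-2\log\mathcal I(A)\ge-C\psi(\|M\|K).
\end{equation}

\emph{First order.} In $\mathcal I(A+M)$, raise the coordinates of $\nu$ in $J$ by $\|M\|$. Relative to $\mathcal I(A)$, this adds the positive semidefinite matrix $\|M\|I_J-M$ to $\Theta$. So $F$ does not decrease, and $\Theta z$ moves by $O(\|M\|K)$ in $\ell_1$. Together with the same argument in reverse, this gives
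\begin{equation}\label{eq:first}
|\log\mathcal I(A+M)-\log\mathcal I(A)|\le C\|M\|K.
\end{equation}

\emph{Rank-one directions.} We claim that $s\mapsto F(\Theta+svv^\top)$ is convex. Where it is positive, put $\alpha=v^\top Rv$ and $\alpha_j=(Rv)_j^2/(1-R_{jj})\ge0$. Then
\[
(\log F)'=\alpha+\sum_j\alpha_j,\qquad\alpha'=-\alpha^2,\qquad\alpha_j'=-2\alpha\alpha_j-\alpha_j^2.
\]
Hence $F''/F=(\sum_j\alpha_j)^2-\sum_j\alpha_j^2\ge0$. The function is also continuous and nondecreasing, so it is convex on all of $\R$.

Let $M=svv^\top$, where $s>0$ and $v$ is a unit vector supported on $J$. If $sK\ge c$, then~\eqref{eq:second} follows from~\eqref{eq:first}. Suppose that $sK<c$. Write $F_\pm,F_0$ and $\varphi_\pm,\varphi_0$ for the two factors evaluated at $\Theta\pm M$ and $\Theta$. Then $|\varphi_\pm-\varphi_0|\le CsK\varphi_0$ and $|\varphi_++\varphi_--2\varphi_0|\le Cs^2K^2\varphi_0$. Convexity and monotonicity of $F$ give
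\begin{align*}
F_+\varphi_++F_-\varphi_--2F_0\varphi_0
&=(F_++F_--2F_0)\varphi_0+F_0(\varphi_++\varphi_--2\varphi_0)
+\sum_\pm(F_\pm-F_0)(\varphi_\pm-\varphi_0)\\
&\ge-Cs^2K^2F_0\varphi_0-CsK(F_+-F_-)\varphi_0.
\end{align*}
Integrate against $e^{-\sum_i\nu_i}d\nu$. By~\eqref{eq:first}, the integrals of $F_\pm\varphi_0$ are both $(1+O(sK))\mathcal I(A)$. So the two numbers $\mathcal I(A\pm M)/\mathcal I(A)-1$ are $O(sK)$, and their sum is at least $-Cs^2K^2$. Now $\log(1+t)\ge t-t^2$ for $t\ge-1/2$ proves~\eqref{eq:second}.

\emph{General directions.} The left side of~\eqref{eq:second} is even and concave in $M$. Every admissible $M$ is a convex combination of matrices $\pm8\|M\|vv^\top$ with unit vectors $v$ supported on $J$. The rank-one case therefore implies the general one.
\end{proof}

\subsection{Accuracy of a layer}
Fix a run $(D,Q)$. In this subsection and the next, $b$ denotes the layer $b^D$, and we assume only~\eqref{eq:layer}. Let $m=2|\pi(V_D)|$ be the number of coarse coordinates, and put $\zeta=\|Z\|_{\mathcal E}$.

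\begin{lemma}[Three error terms]\label{lem:terms}
Each of $\lambda\E m$, $\E\zeta$, and $\E\KL(b\Vert h_0)/(\tau T)$ is $O(\Gamma)$.
\end{lemma}
\begin{proof}
Since $\lambda=Q^{1/6}\sqrt{W_DD}/7$, the first bound says that $\E m=O(nQ^{-11/12})$. This is clear for $Q=1$. Otherwise, note that $\min_v\chi_v/P_{uv}$ is a standard exponential, and if it is at most $t$ then $\chi_{\pi(u)}\le tU/D$. Hence $\E m\le2n(e^{-t}+tU/D)$. Put $\bar Q=D/W_D\ge Q$. We have
\[
\Lambda(1)\le k_D+\log(\eps_1D)\le2k_D+\log\bar Q,
\]
so $U/W_D\le C_U\Lambda(1)/k_D\le C_U(2+\log\bar Q)$. The choice $t=\log\bar Q$ gives $\E m\le Cn(1+\log\bar Q)^2/\bar Q$, which is enough.

Next, $e^{-k}\le\eps_1D/(nQ^2)\le\eps_2D/n$. Lemma~\ref{lem:random} and $W_D\ge1/\eps_1$ give
\[
\E\zeta\le Cn^{3/2}e^{-k/2}/\eps_2\le Cn\sqrt{D/\eps_1}\,Q^{-29/30}\le C\Gamma.
\]

Finally, \textsc{Trim} never increases the potential: a halving at $u$ changes it by $\deg_b(u)\log2-\deg_h(u)/2\le0$. So consider $h_0$ before trimming, and let $\xi_e$ be its noise. Then $\E h_{0,e}\le b_e+D/n+e^{-k}/\eps_2\le b_e+2D/n$. Also $b_e/h_{0,e}\le1+(k/\eps_2+|\xi_e|)n/D$, and the right side has mean at most $1+(k+1)e^k$. Jensen's inequality and~\eqref{eq:layer} give $\E\KL(b\Vert h_0)\le CnDk$. Using $k\ell=\Psi(k)^2$ and~\eqref{eq:temp},
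\[
\frac{nDk}{\tau T}\le\frac{CnD\,\Psi(k)^2}{\eta\eps_2^2\lambda^2}
\le Cn\sqrt{W_DD}\,Q^{-23/30}(1+2\log Q)^2\le C\Gamma.\qedhere
\]
\end{proof}

\begin{lemma}[Accuracy of a run]\label{lem:accuracy}
If the abort test is ignored, Algorithm~\ref{alg} satisfies $\E\err(\bar h)=O(\Gamma)$.
\end{lemma}

We compare the progress of a step, its second-order loss, and the current error with one nonnegative quantity $\mathcal S$.

\begin{proof}
Condition on $Z$, on the current iterate $h$, and on $\pi$. For a fine coordinate $i$ at vertex $u$, put $\Delta_i=\eta d_u/\lambda\ge7Q^{1/3}$. Then $\Theta_{ii}=\nu_i+\Delta_i$. Define
\begin{gather*}
\mu_i=\begin{cases}\E[\Theta_{ii}\sigma_i(\sigma_i-1/\Delta_i)_+]&\text{if $i$ is fine,}\\ \E[\nu_i\sigma_i^2]&\text{if $i$ is coarse,}\end{cases}\\
\mathcal S=\lambda\sum_i\mu_i+\eta\,\E\bigl[\tilde y^\top L_{b+h}\tilde y+\tilde y'^\top L_{b+h}\tilde y'\bigr].
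\end{gather*}

\emph{Progress.} Since $\E[z^\top\Theta z\mid\nu]=\tr R$, we have $\E z^\top Az=\sum_i\E[\nu_i\sigma_i^2-R_{ii}]$. Insert~\eqref{eq:form} and move the penalties to the other side. A fine coordinate then contributes $\lambda\E[\Theta_{ii}\sigma_i^2-R_{ii}]$. This is at least $\lambda\mu_i$, because $\sigma_i\ge R_{ii}\ge1/\Theta_{ii}$ and $\Theta_{ii}\ge\Delta_i$. A coarse coordinate contributes at least $\lambda(\mu_i-1)$. By Lemma~\ref{lem:moments}(a) and polarization, the terms containing $Z$ are $O(\zeta)$. Therefore
\begin{equation}\label{eq:progress}
\E\ip{b-h}q\ge\mathcal S-\lambda m-C\zeta.
\end{equation}

\emph{Second-order loss.} Up to a constant, $q_{uv}^2$ is at most $r_u^4+r_v^4+(\tilde y_u-\tilde y_v)^4$ plus the primed terms. Apply Lemma~\ref{lem:moments}(c) to the coarse terms, and (d) with $t=1/\Delta_i$ to the fine ones. Since $\deg_{b+h}(u)\le3d_u$, $d_u/\Delta_i=\lambda/\eta$, and $d_u/\Delta_i^4\le DQ^{-4/3}$,
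\begin{equation}\label{eq:variance}
\E\ip{b+h}{q^2}\le C\mathcal S/\eta+CnDQ^{-4/3}\le C(\mathcal S+\Gamma)/\eta.
\end{equation}

\emph{Current error.} For coarse $i$, Lemma~\ref{lem:moments}(b) gives $\E\nu_i\le1+5\mu_i$. For fine $i$, combine it with $\sigma^2\le2\sigma(\sigma-t)_++4t^2$ at $t=1/\Delta_i\le1/7$. This gives $\E\nu_i\le1+10\mu_i+\frac{20}{49}\E\nu_i$, so $\E\nu_i\le2+20\mu_i$.

Let $X$ attain $\err(h)$, with Gram vectors $(p_u)$. It does not depend on $\pi$. Since $\Theta\succ0$, we have $A\preceq\diag(\E\nu)$. Test this inequality on the vector-valued point
\[
y_v=p_v,\qquad r_u=p_u-p_{\pi(u)},\qquad(r',y')=\pm(r,y),
\]
for which $x=p$. Put $\mathcal R=\sum_{u\in V_D}d_u\|r_u\|^2$. Because $\|r_u\|\le2$ and $4\lambda\le\eta D$,
\[
\lambda\sum_i\E\nu_i\,\|z_i\|^2\le\eta\mathcal R+80\mathcal S+\lambda m.
\]
Also $\tilde y=p-r$, so $\sum_{uv}(b+h)_{uv}\|\tilde y_u-\tilde y_v\|^2\le2(b+h)[X]+12\mathcal R$. Substituting in~\eqref{eq:form} gives
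\[
|(b-h)[X]|\le4\eta(b+h)[X]+27\eta\mathcal R+80\mathcal S+\lambda m+3\zeta.
\]
The definition of $P$ gives $\E_\pi\mathcal R\le2g[X]$, and both sides vanish if $Q=1$. Hence
\begin{equation}\label{eq:certificate}
\err(h)\le\E_\pi[80\mathcal S+\lambda m]+3\zeta.
\end{equation}

\emph{The potential.} Let $u=\operatorname{clip}(\tau q)$, so that $|u|\le\tau|q|$ and $|u-\tau q|\le\tau^2q^2$. The update changes $\KL(b\Vert h)$ by at most
\[
-\ip{b-h}u+\ip b{u^2}\le-\tau\ip{b-h}q+2\tau^2\ip{b+h}{q^2}.
\]
For small $c_\tau$, \eqref{eq:progress} and~\eqref{eq:variance} bound the expected change by $-\tau\mathcal S/2+C\tau(\lambda m+\zeta+\Gamma)$. Sum over the $T$ steps. The potential is nonnegative, so by Lemma~\ref{lem:terms} the average of $\E\mathcal S$ is $O(\Gamma)$. Now~\eqref{eq:certificate} and the convexity of $\err$ finish the proof.
\end{proof}

\subsection{Privacy of a layer}

\begin{lemma}[Privacy of a run]\label{lem:privacy}
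Algorithm~\ref{alg} is $O(\eps_2)$-stable and aborts with probability at most $1/4$.
\end{lemma}
\begin{proof}
Releasing $h_0$ is $\eps_2$-stable. Condition on it and on all $\pi_t$, and regard the loop as a mechanism with input $f=b+Z\in\R^{E_D}$ and output $(z_t)_t$. The output determines the iterates, and its density is $\prod_tp_{A(f,h_t,\pi_t)}(z_t)$. Changing $f_e$ by at most $\ell/\eps_2$ changes each matrix by $O(\varsigma)$ on at most eight coordinates. By Lemma~\ref{lem:curv}, the hypothesis of Lemma~\ref{lem:smooth} holds with $a=\eps_2$ and the numbers $\Xi_e$ computed by the algorithm.

For every $f$ and every history, Lemma~\ref{lem:moments}(a) and H\"older's inequality show that $K=K_{t,e}$ satisfies $\E e^{K/16}\le C$. Since $\psi(\varsigma K)/\varsigma=\min\{K,\varsigma K^2\}$ and $e^x\le1+xe^x$,
\[
\E\exp\Bigl(\frac{\psi(\varsigma K)}{32\varsigma}\Bigr)\le1+\varsigma\,\E[K^2e^{K/32}]\le e^{C\varsigma}.
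\]
Put $\theta=1/(32C_\Xi\varsigma)$. Multiplying over the steps gives, for small $c_T$,
\begin{equation}\label{eq:tail}
\E e^{\theta\Xi_e}\le e^{C\varsigma T}\le e^{\theta\ell/2}.
\end{equation}

If $k>\ell_\delta$, then $\ell=\ell_\delta$ and $Z=0$. For large $C_D$ we have $\theta\ge2$, so~\eqref{eq:tail} and Jensen's inequality give $\E e^{2\Xi_e}\le e^\ell$. Lemma~\ref{lem:smooth}(ii) applies, and the algorithm never aborts.

If $k\le\ell_\delta$, then Lemma~\ref{lem:smooth}(i) applies. By~\eqref{eq:tail}, the abort probability is at most $n^2e^{-\theta\ell/2}=n^2e^{-\eps_2\lambda/(64C_\Xi)}$. In this case $\Psi(k_D)=k_D$, so~\eqref{eq:temp} and~\eqref{eq:range} give
\[
7\eps_2\lambda\ge\sqrt{k_D\eps_1D}\ge\sqrt{C_D}\,k_D.
\]
If $\eps_1D\le\sqrt n$, then $k_D\ge\Lambda(1)/2$. Otherwise $\sqrt{\eps_1D}\ge C_D^{1/4}n^{1/8}$. In both cases, for large $C_D$, the abort probability is at most $1/4$.
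\end{proof}

\begin{proposition}[One round]\label{prop:round}
A round is $O(\eps_1)$-stable. Except with probability $1/(100I)$, all of its estimates satisfy $\err(h_{D,Q})\le2C_\Gamma\Gamma$.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:accuracy} and~\ref{lem:privacy} and Markov's inequality, Algorithm~\ref{alg} returns an estimate with $\err\le C_\Gamma\Gamma$ with probability at least $1/2$. This holds throughout the convex set defined by~\eqref{eq:layer}, and $\err$ is $O(1)$-Lipschitz in the layer. So Lemma~\ref{lem:repeat} applies, and $h_{D,Q}$ is $O(\eps_1Q^{-1/30})$-stable. These parameters sum to $O(\eps_1)$ over $Q$, and different layers read disjoint sets of edges.

By~\eqref{eq:range}, $\eps_2\Gamma\ge nQ^{1/2-3/4-1/30}\ge c\sqrt n$. Each of the $O(\log^2n)$ estimates therefore fails with probability at most $2e^{-cC_\Gamma\sqrt n}$. Take $C_\Gamma$ large.
\end{proof}

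\subsection{Proof of the upper bound}\label{sec:upper}
From now on $b$ is again the whole capped graph.

\begin{lemma}[Summing the layers]\label{lem:sum}
Under~\eqref{eq:good} and the event of Proposition~\ref{prop:round}, the graph $b$ is consistent with the round.
\end{lemma}
\begin{proof}
Fix $\gamma\in\mathcal G$ and put $W=\Psi(\Lambda(\gamma))/\eps_1$. Then $D_*=W/(c_*\gamma)^2$ and $n/(\eps_1D_*)\le n\gamma^2$. We must bound the total additive error by $O(nW/\gamma)=O(n\sqrt{WD_*})$.

The edges in no layer have total weight at most $nD_0$. This is $O(nW/\gamma)$, because
\begin{equation}\label{eq:logs}
\Lambda(1)\le\Lambda(\gamma)+2\log(1/\gamma)\le2\Lambda(\gamma)/\gamma.
\end{equation}

Let $D\le D_*$. Then $Q=1$, so the guide does not occur in $\err$. Both $b^D$ and $h_{D,1}$ have mass $O(nD)$, so the entire error of the layer is $O(\eta nD+\Gamma)=O(n\sqrt{W_DD})$. Since $k_D\le\Lambda(\gamma)+\log(D_*/D)$, we have $W_D\le W(1+\log(D_*/D))$. These errors sum to $O(n\sqrt{WD_*})$.

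Let $D>D_*$. Then $W_D\le W$, so $Q(D)\le D/W_D$ and the required run exists. Its parameters satisfy
\[
\eta\le c_*\gamma\,(D/D_*)^{-1/12},\qquad\Gamma\le2n\sqrt{WD_*}\,(D/D_*)^{-1/8}.
\]
Both series are geometric. The additive errors sum to $O(n\sqrt{WD_*})$. The relative errors sum to at most $Cc_*\gamma(b+h_\gamma+g)[X]$, and we choose $c_*$ so that $Cc_*\le1/40$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The budgets of the rounds sum to at most $2\eps_0$, so the base mechanism is $O(\eps_0)$-stable. With probability at least $0.9$, the event~\eqref{eq:good} holds, every round is accurate, and $\|b-\hat b\|_{\mathcal E}\le C_Bn^{3/2}/\eps_0$, the last by Lemma~\ref{lem:random}. Then $b$ is feasible for every convex program, and the mechanism does not abort. Work on this event, and write $B_0(\gamma)=B_\star(\gamma)/c_0$.

Both $b$ and $g_i$ satisfy~\eqref{eq:consistent} in round $i$. Use $h_\gamma[X]\le f[X]+|(f-h_\gamma)[X]|$ to eliminate $h_\gamma$ from the right sides, add the two inequalities, and eliminate $g_i$ in the same way. We obtain
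\begin{equation}\label{eq:recursion}
|(b-g_i)[X]|\le\frac\gamma8(b+g_{i+1})[X]+3C_B2^iB_0(\gamma)\qquad(\gamma\in\mathcal G,\ X\in\mathcal E).
\end{equation}
We claim that $g_i[X]\le2b[X]+C_12^iB_0(1)$ for a constant $C_1\ge4C_B$. For $i=I$ this follows from $g_I[X]\le2n^2U$. The inductive step is~\eqref{eq:recursion} with $\gamma=1$, since $C_1/4+3C_B\le C_1$. By~\eqref{eq:logs}, $B_0(1)\le2B_0(\gamma)$ for $\gamma\in\mathcal G$. Insert the claim for $g_1$ into~\eqref{eq:recursion} with $i=0$. As $w-w_H=b-g_0$ and $b\le w$, we get
\[
v(w,w_H):=\max_{\gamma\in\mathcal G\cup\{0\}}\ \max_{X\in\mathcal E}
\Bigl\{|(w-w_H)[X]|-\frac\gamma2w[X]-C_2B_0(\gamma)\Bigr\}\le0
\]
for a constant $C_2$. The case $\gamma=0$ comes from the constraint involving $\hat b$.

The score $v$ is $6$-Lipschitz in $w$. Apply Lemma~\ref{lem:repeat} with $a=\eps_0$. For small $c_0$ the result is $(\eps/4)$-stable, and hence $(\eps/4,\delta/3)$-differentially private. With probability at least $1-\beta/4$, its output has $v\le\min\{\log(8/\beta),\ell_\delta+1\}/\eps_0$.

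Given $\gamma\ge n^{-1/2}$, use the $\gamma'\in\mathcal G$ with $\gamma\le\gamma'<2\gamma$, which has $B_\star(\gamma')\le3B_\star(\gamma)$. Given $\gamma<n^{-1/2}$, use $\gamma'=0$. Taking $X=ss^\top$ proves~\eqref{eq:main}. Appendix~\ref{sec:impl} implements the mechanism within the unused privacy and failure budgets.
\end{proof}

\section{Lower bound}\label{sec:lower}
Fix a mechanism as in Theorem~\ref{thm:lower}. Liu and Meng~\cite[Section~5]{LM26} prove, for large $n$, $\eps\le1$, $0\le\delta\le\eps/100$, $\beta\le1/4$, and $0<\gamma\le1/4$, that
\[
B=\Omega\Bigl(\frac n\eps\min\{\sqrt n,\gamma^{-1}\}\min\{\log(2+n\gamma^2),\log(\eps/\delta)\}\Bigr).
\]
Its case $\gamma=n^{-1/2}$ also covers $\gamma=0$. This gives $B=\Omega(B_\star(\gamma))$ whenever $\Lambda(\gamma)\le C_0\ell_\delta$. So assume that $\Lambda(\gamma)>C_0\ell_\delta$ for a large constant $C_0$, and set
\[
d=\Bigl\lfloor\frac1{16\gamma^2}\Bigr\rfloor,\quad
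k=\Bigl\lfloor\log_2\frac n{2d}\Bigr\rfloor,\quad
\bar n=n-d2^k,\quad
\mu=\Bigl\lfloor\frac{\ell_\delta}{4\eps}\Bigr\rfloor,\quad
m=\Bigl\lfloor\frac{60B}{\bar n\sqrt d\,\mu}\Bigr\rfloor+1.
\]
Then $k=\Theta(\Lambda(\gamma))$, $\bar n\ge n/2$, and $\mu\ge\ell_\delta/(8\eps)$.

The input is bipartite, with $\bar n$ left vertices and right vertex set $[d]\times\{\pm1\}^k$. For each left vertex $u$ and each $i\in[d]$, draw $\theta_{ui}\in[-1,1]^k$ with independent coordinates distributed as $2\,\mathrm{Beta}(1/40,1/40)-1$. Then draw $m$ samples from the product distribution on $\{\pm1\}^k$ with mean $\theta_{ui}$. Each sample $s$ adds weight $\mu$ to the edge between $u$ and $(i,s)$. The total weight is $M=\bar ndm\mu$. Let $\bar s_{ui}$ be the sample mean. From the output form
\[
\hat s_{ui}=\frac1{m\mu}\sum_sw_H\bigl(u,(i,s)\bigr)\,s,
\]
and let $f_{ui}$ be $\hat s_{ui}$ truncated to $[-1,1]^k$.

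\begin{claim}\label{claim:corr}
For some $u$ and $i$, one of the $m$ samples $s$ of this pair satisfies $\E\ip{f_{ui}}{s-\theta_{ui}}\ge k/(273m)$.
\end{claim}
\begin{proof}
Let $E$ be the left-by-right block of $w_G-w_H$. For sign vectors $x,y$ on the two sides, the cuts $(x,y)$ and $(x,-y)$ have total weight $M$ in $G$. Edges of $H$ inside one side count equally in both. So on the accuracy event, $|x^\top Ey|\le\gamma M+2B$.

Fix a coordinate $a\in[k]$ and take $y_{(i,s)}=\sigma_is_a$ with uniform signs $\sigma_i$. Choose the best $x$ for each $\sigma$. Khintchine's inequality $\E|\ip\sigma v|\ge\|v\|_1/\sqrt{3d}$ shows that the average of $|\bar s_{uia}-f_{uia}|$ over $u,i$ is at most $\sqrt{3d}(\gamma+2B/M)\le1/2$.

Let $\alpha$ be the average of $f_{uia}\bar s_{uia}$ over $u,i,a$. On the accuracy event, $\alpha$ is at least the average of $\bar s_{uia}^2$ minus $1/2$. Otherwise $\alpha\ge-1$. Since $\bar s_{uia}^2\le1$ and $\E\bar s_{uia}^2\ge\E\theta_{uia}^2=20/21$,
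\[
\E\alpha\ge\frac34\cdot\frac12-\frac1{21}-\frac14\ge\frac1{13}.
\]
By conjugacy, the conditional mean of $\bar s_{ui}-\theta_{ui}$ given all samples and the output is $\bar s_{ui}/(20m+1)$. Hence $\E\ip{f_{ui}}{\bar s_{ui}-\theta_{ui}}\ge k/(13\cdot21m)$ for some $u,i$. Average over the samples.
\end{proof}

\begin{claim}\label{claim:priv}
Every sample satisfies $\E\ip{f_{ui}}{s-\theta_{ui}}\le C\sqrt{k\ell_\delta}$.
\end{claim}
\begin{proof}
Replace $s$ in the input by an independent copy. This changes the graph by at most $2\mu$ in $\ell_1$. The new estimate is conditionally independent of $s$ given $\theta_{ui}$, so Hoeffding's inequality applies to it. By group privacy, for $t\ge0$,
\[
\Pr\bigl[\ip{f_{ui}}{s-\theta_{ui}}\ge t\bigr]\le e^{\ell_\delta/2}\bigl(e^{-t^2/(2k)}+\delta/\eps\bigr).
\]
The inner product is at most $2k$. Integrating the tail from $t=\sqrt{k\ell_\delta}$ bounds its mean by $C\sqrt{k\ell_\delta}+4k\sqrt{\delta/\eps}$. Finally, $\delta/\eps\le1/(100\Lambda(\gamma))=O(1/k)$.
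\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The two claims give $m\ge c\sqrt{k/\ell_\delta}$, which exceeds $2$ for large $C_0$. By the definition of $m$,
\[
B\ge c\,\bar n\sqrt d\,\mu\sqrt{k/\ell_\delta}=\Omega(B_\star(\gamma)).
\]
So $B=\Omega(B_\star(\gamma))$ in all cases, and in particular $B=\Omega(n/\eps)$.

For the second term, compare the empty graph with a single edge of weight $t=\lfloor3B\rfloor+1$. No output is accurate for both, so group privacy gives $3/4\le e^{\eps t}(\beta+\delta/\eps)$. Thus $\eps(3B+1)\ge\min\{\log(1/\beta),\ell_\delta\}-2$. The constants are absorbed by $B=\Omega(n/\eps)$.
\end{proof}

\paragraph{AI disclosure.}
This paper was written by an AI model. Its proofs have not been formally verified.

\appendix
\section{Implementation}\label{sec:impl}
Pure privacy does not tolerate even a small error in total variation. We therefore make the output set finite, simulate the mechanism to exponentially small error, and mix the result with the uniform distribution. The last step is a standard device; see~\cite{LWMW25}.

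\subsection{A discrete reference mechanism}
We first bound the input. Round $\eps_0w_e$ randomly and without bias to a neighboring integer, add an integer $j$ with probability $2^{-|j|}/3$, and call the result $N_e$. Each output probability is a linear interpolation between values whose ratio is at most two, so this step is purely $\eps_0$-private. It can be sampled exactly in expected polynomial time. Put $t=\lceil\log_2(8n^2/\beta)\rceil$, $Y^0_e=(N_e-t)_+/\eps_0$, and $U_0=2t/\eps_0$. Except with probability $\beta/4$, all coordinates of $w-Y^0$ lie in $[0,U_0]$. We clamp them to this interval, run the mechanism on the result, and add $Y^0$ at the end.

The following changes affect only the constants in Section~\ref{sec:analysis}.
\begin{itemize}
\item Round $\ell_\delta$ up to an integer if it is finite. Replace the other parameters by close rational approximations, keeping $\eta\le1$ and $\eta D/\lambda\ge7Q^{1/3}$.
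\item Round noisy weights and degrees to multiples of $1/(Cn^3\eps_0)$. Compute updates from $z_t$ rounded away from zero to multiples of $1/(Cn^3)$, with $C$ an integer. This is postprocessing, and the rounded vector still determines $K_{t,e}$. The expected change of the potential in a step moves by $O(D/n^2)$, which is $O(\tau\Gamma)$ by~\eqref{eq:range}.
\item To find $g_i$, round the data of its constraints to the same grid as the weights, and minimize the largest violation over the rational polytope $\mathcal K$ to within $n/\eps_0$. The objective is convex and is evaluated by semidefinite programs, so the ellipsoid method does this deterministically in polynomial time~\cite{GLS88}.
\item Abort the base mechanism if some $Y_e>U_0$, which does not happen under~\eqref{eq:good}. Round the final output down to multiples of $1/(n\eps_0)$.
\end{itemize}
The output now lies in a public grid $\mathcal O\subseteq[0,U_0+U]^{\binom n2}$, and $\log|\mathcal O|$ is polynomial.

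\subsection{Finite precision and privacy}
We claim that the discrete result of each random step can be sampled within total variation $2^{-p}$, in time polynomial in $p$ and the input length. Up to that error, each repetition makes $O(p)$ attempts and each noise variable is at most polynomial in its scale. The iterates then have polynomial bit length, and $\|A\|$ is polynomial in $n$ and $p$. Scalar noises, clocks, and acceptance probabilities need only be computed to polynomially many bits. It remains to treat the oracle.

We use the following result: given a convex body by a membership oracle, together with an inner and an outer ball, one can sample its uniform distribution on an exponentially fine grid within total variation $2^{-p}$. The time is polynomial in $p$, the dimension, and the encoding lengths of the balls and the grid. See~\cite{DFK91}, and~\cite{HKMN23} for a finite-precision treatment.

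We have $\rho\le1$ everywhere, and $\rho\ge2^{-N}$ when all $\nu_i\ge\|A\|+2$. So for an integer $r=O(N(\|A\|+1)+p)$, the event $\sum_i\nu_i>r$ has probability at most $2^{-p}$. Consider the convex body of all $(\nu,s,s')\in\R_{\ge0}^N\times\R_{\ge0}^N\times\R_{\ge0}^{r^2}$ with
\[
\textstyle\sum_i\nu_i\le r,\qquad\Theta\succ0,\qquad s_i\le1-R_{ii},\qquad s'_j\le1-\sum_i\nu_i/r^2.
\]
Membership of rational points is exactly decidable, and the body contains a known ball of constant radius. The $\nu$-marginal of its uniform distribution is proportional to $\rho(\Theta)(1-\sum_i\nu_i/r^2)^{r^2}$. The last factor is within a constant factor of $e^{-\sum_i\nu_i}$, so rejection sampling corrects it. Next, $z=R\xi$ depends on $(\nu,\xi)$ with a polynomial Lipschitz constant, since $\|R\|\le N$. Its conditional density given $\nu$ is at most $\det\Theta$, whose logarithm is polynomial. Polynomially many bits therefore determine the rounded value of $z$, except with probability $2^{-p}$. This proves the claim.

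Choose a polynomial $p$ so that the whole simulation is within total variation $c\eps\beta/|\mathcal O|$ of the reference mechanism on every input. With a dyadic probability in $[\beta/8,\beta/4]$, replace the output by a uniform element of $\mathcal O$, whose size we may take to be a power of two. If the same is done to the reference mechanism, the two probabilities of every output agree within a factor $e^{\eps/8}$. The simulation is therefore $(\eps/2,\delta/2)$-private, and composing it with the release of $Y^0$ stays within $(\eps,\delta/2)$. The failure probabilities sum to at most $\beta$.

Only the release of $Y^0$ has unbounded running time. If $\delta>0$, stopping it after polynomially many steps changes the output law by at most $c\min\{\delta,\beta\}$ in total variation. This fits in the remaining budgets and gives a worst-case time bound.

\end{document}
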